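# THE COST OF VARYING THE CONSTRAINT LEVEL IN THE GENERALIZED TRUST REGION PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

One run of the Lanczos method solves the trust region problem on a ball for a whole range of radii. We prove that no comparable method exists for a general quadratic constraint. We count products with the Hessians $A$ and $C$ of the objective and the constraint, and assume that the multipliers lie in a known interval on which $A+\lambda C$ has its eigenvalues in $[1,\kappa]$. For fixed $\kappa>1$, tolerance $\epsilon\to0$, and sufficiently high dimension, we determine within a factor $1+o(1)$ the number of products needed for $N$ levels of the constraint. For large $N$ this number is asymptotic to an explicit multiple of $\ln^2(1/\epsilon)$, whereas order $\ln(1/\epsilon)$ suffices for a ball. The lower bound holds even for randomized algorithms that are given $C$ and return only the optimal values.

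## 1 Introduction

The generalized trust region problem is
$$q^*(\delta)=\min\{q(x):c(x)=\delta\},\qquad q(x)=\tfrac12x^TAx+b^Tx,\quad c(x)=\tfrac12x^TCx+d^Tx, \tag{1.1}$$
where $A$ and $C$ are symmetric matrices of order $n$. Moré [17] characterized the global minimizers of (1.1) and proposed a search along the curve
$$x(\lambda)=-(A+\lambda C)^{-1}(b+\lambda d), \tag{1.2}$$
with $A+\lambda C$ positive definite. After finitely many linear systems his algorithm produces an approximate global minimizer, that is, a vector $x$ with
$$q(x)\le q^*(\delta)+\epsilon,\qquad |c(x)-\delta|\le\epsilon. \tag{1.3}$$
His analysis covers the ball and the general constraint alike, and leaves the choice of linear solver open.

For the ball, where $C$ is a multiple of $I$ and $d=0$, all the systems (1.2) have the same Krylov subspaces, so the entire curve costs no more products than its worst point. Golub and von Matt [11], Gould, Lucidi, Roma, and Toint [13], and Frommer and Maass [10] exploit this fact. It matters because (1.1) is often solved for many levels $\delta$: a trust region method changes the radius after a rejected step, and a regularization method scans a range of levels.

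For general $C$, several techniques share work between values of $\lambda$. Examples are the reduced bases analyzed by Maday, Patera, and Turinici [16], the recycling methods of Parks et al. [20], and the generalized Krylov subspaces of Lampe, Reichel, and Voss [15]. We determine how much any such technique can save in the worst case.

We assume that
$$\|b\|\le1,\qquad\|d\|\le1,\qquad I\preceq A+\lambda C\preceq\kappa I\quad(0\le\lambda\le1), \tag{1.4}$$
and call $\delta$ *admissible* if $\delta=c[x(\lambda)]$ for some $\lambda\in[0,1]$. Any compact interval on which the pencil is positive definite can be brought to this form by adding a multiple of $c$ to $q$ and rescaling. Let $L=\ln(1/\epsilon)$ and
$$a=a(\kappa)=2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad g=g(\kappa)=\pi\,\frac{\mathbf K(1/\kappa)}{\mathbf K(\sqrt{1-1/\kappa^2})}, \tag{1.5}$$
where $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$. The conjugate gradient method solves one system (1.2), with error $\epsilon$ in the associated quadratic, in $L/a+O(1)$ steps.

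Let $T_N$ be the least number of products $v\mapsto(Av,Cv)$ with which a randomized algorithm can satisfy (1.3) for $N$ given admissible levels. Our main result is that, for fixed $\kappa>1$ and $\epsilon\to0$,
$$T_N=(1+o(1))\begin{cases}\dfrac{NL-gN^2}{a},&N\le\dfrac{L}{2g},\\[2ex]\dfrac{L^2}{4ag},&N\ge\dfrac L{2g},\end{cases} \tag{1.6}$$
provided that the ratio of $n$ to the right side tends to infinity. Here $N$ may depend on $\epsilon$ in any way.

Thus, until $N$ reaches $L/(2g)$, sharing work saves asymptotically at most half the cost of $N$ separate solutions. Further levels then add nothing to the leading term. The coefficient $1/(4ag)$ behaves like $\sqrt\kappa\,\ln\kappa/(8\pi^2)$ for large $\kappa$. For a ball, in contrast, $(1+o(1))L/a$ products suffice for every $N$. Formula (1.6) also gives the cost of solving (1.2) at $N$ prescribed multipliers, so the multishift conjugate gradient method has no equally efficient extension to definite pencils.

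Earlier complexity results for (1.1) concern a single level. Upper bounds are due to Jiang and Li [14], Wang and Kılınç-Karzan [22], and Wang, Lu, and Kılınç-Karzan [23]; the last of these gives linear convergence for regular problems. Lower bounds for one quadratic or one trust region problem appear in Nemirovsky and Yudin [19] and Carmon and Duchi [4]. Dereziński, Epperly, and Meyer [7], building on Chewi et al. [5], treat randomized algorithms for one linear system. For fixed $\kappa$ these lower bounds are at most of order $L$, and we know of no earlier bound of order $L^2$ for the curve (1.2).

Section 2 describes the model and the approximation properties of the curve. Section 3 limits the progress that one product can make on several linear systems at once. The lower bound in (1.6) is proved in Section 4, and a deterministic algorithm that attains it is developed in Section 5.

## 2 Preliminaries

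An algorithm receives $\kappa$, $\epsilon$, $b$, $d$, and a list of at most $N$ admissible levels. In one *product* it chooses a vector $v$ and learns $Av$ and $Cv$. The choice may be any measurable function of the earlier answers and a random seed. All other computation is exact and free. On every instance that satisfies (1.4), all the answers must be correct with probability at least $2/3$. The cost is the worst-case number of products.

We use the notation
$$H(\lambda)=A+\lambda C,\qquad\psi(\lambda)=\min_x\{q(x)+\lambda c(x)\},\qquad\|x\|_\lambda^2=x^TH(\lambda)x.$$
Then $\psi'(\lambda)=c[x(\lambda)]$, and
$$q(x)+\lambda c(x)=\psi(\lambda)+\tfrac12\|x-x(\lambda)\|_\lambda^2. \tag{2.1}$$
If $\delta=c[x(\lambda^*)]$ with $\lambda^*\in[0,1]$, then (2.1) shows that $x(\lambda^*)$ is the global minimizer of (1.1), that $q^*(\delta)=\psi(\lambda^*)-\lambda^*\delta$, and that
$$q(x)+\lambda^*(c(x)-\delta)\ge q^*(\delta),\qquad x\in\mathbb R^n. \tag{2.2}$$
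In particular, (1.3) implies that $|q(x)-q^*(\delta)|\le\epsilon$.

In the *multiplier version* of the problem, the list contains multipliers $\lambda_j\in[0,1]$, and the algorithm must return vectors $x_j$ with $\frac12\|x_j-x(\lambda_j)\|^2_{\lambda_j}\le\epsilon$.

The leading term in (1.6) is $f(N,L)/a$, where
$$f(N,L)=\max\{rL-gr^2:0\le r\le N\}.$$
The maximizer $r=\min\{N,L/(2g)\}$ satisfies $gr^2\le f$ and $rL\le2f$. Hence small relative changes in $L$ and $g$ cause small relative changes in $f$, uniformly in $N$.

The letter $K$ denotes a positive constant that may change between occurrences. It depends only on $\kappa$ and on the auxiliary parameter $\kappa'$ of Sections 4 and 5.

The constant $g$ comes from rational approximation. Let $\Sigma=[1/\kappa,\kappa]$, and define the Zolotarev number
$$Z_k=\inf_R\frac{\sup\{|R(\sigma)|:\sigma\in\Sigma\}}{\inf\{|R(w)|:w\le0\}},$$
where $R$ ranges over quotients of real polynomials of degree at most $k$. The complement of $\Sigma\cup[-\infty,0]$ in the Riemann sphere is conformally equivalent to the annulus $1<|w|<e^g$, and
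$$e^{-gk}\le Z_k\le4e^{-gk}. \tag{2.3}$$
The lower bound is due to Gonchar [12]. The upper bound is proved by Beckermann and Townsend [2, Section 3] for a symmetric pair of intervals, and a Möbius transformation gives our case.

The connection with (1.2) is through
$$h(\sigma,\lambda)=1-\lambda+\lambda\sigma=\lambda(\sigma-w),\qquad w=1-1/\lambda.$$
Note that $h\in[1/\kappa,\kappa]$ on $\Sigma\times[0,1]$. Our first lemma is a standard consequence of the upper bound in (2.3).

**Lemma 2.1** *If (1.4) holds, then for each $k\ge0$ there is a subspace of dimension at most $k$ whose distance from $x(\lambda)$ is at most $Ke^{-gk}$ for all $\lambda\in[0,1]$.*

**Proof.** Choose $S$ with $S^TAS=I$ and $S^T(A+C)S=\operatorname{diag}(\sigma_i)$. Then $\|S\|\le1$ and $\sigma_i\in\Sigma$. With $\beta=S^Tb$ and $\gamma=S^Td$ we have $x(\lambda)=-Sy$, where $\|y\|\le2\kappa$ and, for $\lambda>0$,
$$y_i=\frac{\beta_i+\lambda\gamma_i}{h(\sigma_i,\lambda)}=\frac{\beta_i(1-w)+\gamma_i}{\sigma_i-w}.$$
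Take $R=P/Q$ of degree at most $k$ with $|R(\sigma)/R(w)|\le5e^{-gk}$ for $\sigma\in\Sigma$ and $w\le0$. The vector with components
$$y_i\left(1-\frac{R(\sigma_i)}{R(w)}\right)=\frac{\beta_i(1-w)+\gamma_i}{Q(\sigma_i)P(w)}\cdot\frac{Q(\sigma_i)P(w)-P(\sigma_i)Q(w)}{\sigma_i-w}$$
is within $Ke^{-gk}$ of $y$. It is a vector polynomial in $w$ of degree at most $k$ divided by a scalar, so it lies in a fixed subspace of dimension at most $k+1$. The result follows by shifting $k$, increasing $K$, and using continuity at $\lambda=0$. ■

The lower bound in (2.3) yields curves for which this estimate is essentially sharp. We need Cauchy's formula
$$\left|\det\left(\frac1{h(\sigma_i,\lambda_j)}\right)_{i,j=1}^r\right|=\frac{\prod_{i<j}|\sigma_j-\sigma_i|\,|\lambda_j-\lambda_i|}{\prod_{i,j}h(\sigma_i,\lambda_j)}. \tag{2.4}$$

**Lemma 2.2** *For every $r\ge1$ there are points $\sigma_1<\dots<\sigma_r$ in $\Sigma$ and $\lambda_1<\dots<\lambda_r$ in $(0,1)$ for which (2.4) is at least $\exp(-gr^2/2-Kr)$. They can be chosen so that each of*
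$$\sigma_{i+1}-\sigma_i,\qquad\lambda_{i+1}-\lambda_i,\qquad\lambda_1,\qquad1-\lambda_r,\qquad\max_i|\sigma_i-1|$$
*is at least $1/(Kr^2)$.*

**Proof.** For $r=1$ take $\sigma_1=\kappa$ and $\lambda_1=1/2$. For $r\ge2$ we first choose the points greedily, following Bagby [1]. Suppose that $k$ pairs have been chosen, and let
$$R(z)=\prod_{i\le k}\frac{z-\sigma_i}{z-w_i},\qquad w_i=1-1/\lambda_i.$$
Adding a pair $(\sigma,\lambda)$ multiplies (2.4) by $|R(\sigma)/R(w)|/h(\sigma,\lambda)$. By (2.3), some pair in $\Sigma\times(0,1)$ makes this factor at least $e^{-gk}/(2\kappa)$. After $r$ steps, (2.4) is at least $(2\kappa)^{-r}e^{-gr^2/2}$.

Now sort both lists. Move the $i$th point of each list a fraction $1/(2r)$ of the way toward the $i$th of $r$ equally spaced interior points of its interval. This gives the first four separation bounds, and the fifth follows from the first. Each factor in the numerator of (2.4) retains at least a fraction $1-1/(2r)$ of its value, and each factor in the denominator changes by a relative amount at most $K/r$. Since there are $O(r^2)$ factors, the determinant decreases by at most a factor $e^{Kr}$. ■

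## 3 Several Right-Hand Sides

We need to show that a product cannot advance $r$ linear systems as quickly as it advances one. We do this by following the volume spanned by their residuals.

Let $\mathcal W(p,m)$ be the distribution of $XX^T$, where $X\in\mathbb R^{p\times m}$ has independent standard normal entries and $m\ge p$. This distribution is invariant under orthogonal similarity. If the first column of such a matrix is written as $(w,\sqrt w\,z)$, then $w$, $z$, and the Schur complement of $w$ are independent, with distributions $\chi^2_m$, $N(0,I_{p-1})$, and $\mathcal W(p-1,m-1)$; see Muirhead [18, Theorem 3.2.10].

Braverman, Hazan, Simchowitz, and Woodworth [3] observed that the Schur complement keeps this distribution under adaptive products. Simchowitz, El Alaoui, and Recht [21] used a determinant to measure progress toward several eigenvectors. The next result combines these ideas; its main point is the estimate (3.2).

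**Theorem 3.1** *Let $W\sim\mathcal W(p,m)$, let $U\in\mathbb R^{p\times r}$ be fixed with orthonormal columns, and assume that $t+r+3\le p$. Suppose that a deterministic algorithm multiplies $W$ by $t$ adaptively chosen orthonormal vectors. Let $W_t$ be the Schur complement of the leading block of order $t$, in an orthonormal basis that begins with these vectors and is determined by the answers. Then $W_t\sim\mathcal W(p-t,m-t)$ is independent of the answers, and*
$$U^TW^{-1}U=G_t+R_t^TW_t^{-1}R_t, \tag{3.1}$$
*where $G_t$ and $R_t$ are determined by the answers. Moreover,*
$$\mathbb E\,\frac1{\det(R_t^TR_t)}\le\left(\frac m{p-t-r-2}\right)^t. \tag{3.2}$$

**Proof.** Start with $W_0=W$, $G_0=0$, and $R_0=U$. Condition on the first $i<t$ answers, and assume that $R_i$ has rank $r$. After a rotation determined by these answers, the next vector is the first of the remaining $p-i$ basis vectors. The rotation does not change the conditional distribution of $W_i$.

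The trailing block of $W$ differs from $W_i$ by a known matrix, so the next answer is equivalent to the first column $(w,\sqrt w\,z)$ of $W_i$. This proves the assertion about $W_{i+1}$. If $\ell^T$ is the first row of $R_i$ and $R'$ contains the other rows, block elimination gives (3.1) with
$$G_{i+1}=G_i+\ell\ell^T/w,\qquad R_{i+1}=R'-z\ell^T/\sqrt w.$$

Consider the ratio
$$\Delta=\frac{\det(R_{i+1}^TR_{i+1})}{\det(R_i^TR_i)}.$$
It is unchanged when $R_i$ is multiplied on the right by a nonsingular matrix. We may therefore assume that $R_i$ has orthonormal columns and that $\ell=\alpha e_1$ with $0\le\alpha\le1$. The columns of $R'$ are then orthogonal. The first, which we call $u$, has length $\sqrt{1-\alpha^2}$, and the others have length one.

Let $P$ project onto the orthogonal complement of these other columns, a space of dimension $\nu=p-i-r\ge4$. Only the first column of $R'$ is altered in $R_{i+1}$, so
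$$\Delta=\|u-\alpha Pz/\sqrt w\|^2.$$
Write $Pz/\sqrt w=s\omega$, where $s>0$ and $\omega$ is uniform on the unit sphere of this space and independent of $s$. With the first coordinate axis along $u$,
$$\Delta=(1-\alpha^2+\alpha^2s^2)(1-\gamma\omega_1),$$
where $|\gamma|\le1$ and $\gamma$ does not depend on $\omega$. The symmetry of $\omega_1$ gives
$$\mathbb E_\omega\frac1{1-\gamma\omega_1}=\mathbb E_\omega\frac1{1-\gamma^2\omega_1^2}\le\mathbb E\frac1{1-\omega_1^2}=\frac{\nu-2}{\nu-3}.$$
By convexity, $(1-\alpha^2+\alpha^2s^2)^{-1}\le1-\alpha^2+\alpha^2s^{-2}$. Also, $\mathbb Es^{-2}=(m-i)/(\nu-2)\ge1$. Hence the conditional expectation of $1/\Delta$ is at most
$$\frac{m-i}{\nu-3}\le\frac m{p-t-r-2}.$$
In particular, $R_{i+1}$ has rank $r$ almost surely. Taking successive conditional expectations proves (3.2). ■

When $p$ is much larger than $t+r$, the bound (3.2) is essentially independent of $r$. The decrease in the logarithm of the determinant must therefore be divided among the $r$ residuals.

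## 4 Lower Bounds

Our hard instance couples a small diagonal problem to a large random matrix. As the level varies, the small problem generates $r$ independent right-hand sides for the large matrix.

Fix $\kappa'\in(1,\kappa)$, and let $a'=a(\kappa')$ and $g'=g(\kappa')$. Let $r\le L/(2g')$ be a positive integer, and take the points $\sigma_i$ and $\lambda_j$ of Lemma 2.2 for $\kappa'$. Define
$$\gamma=\sqrt{\kappa/\kappa'},\qquad D_0=\gamma\operatorname{diag}(\max\{1,1/\sigma_i\}),\qquad D_1=D_0\operatorname{diag}(\sigma_i).$$
The eigenvalues of $D_0$ and $D_1$ lie in $[\gamma,\gamma\kappa']\subset(1,\kappa)$. Let $\beta=r^{-1/2}(1,\dots,1)^T$ and $\eta=e^{-\sqrt L}$. For a small symmetric matrix $E$ of order $r$, set
$$y_E(\lambda)=-[(1-\lambda)D_0+\lambda D_1-E]^{-1}\beta,\qquad\psi_E(\lambda)=\tfrac12\beta^Ty_E(\lambda).$$
The levels will be $\delta_j=\psi_0'(\lambda_j)$.

**Lemma 4.1** *If $L$ is sufficiently large and $\|E\|\le\eta^2$, then $\psi_E'(\lambda)=\delta_j$ has a unique solution $\lambda_j(E)$ in $(0,1)$, and this solution depends smoothly on $E$. The matrix $Y$ with columns $y_E[\lambda_j(E)]$ satisfies*
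$$|\det Y|^{2/r}\ge\frac{e^{-g'r}}{Kr}. \tag{4.1}$$
*The same bound holds for the matrix with columns $y_E(\lambda_j)$.*

**Proof.** Since $r=O(L)$, the product of $\eta^2$ with any fixed power of $r$ tends to zero. Lemma 2.2 shows that on $[0,1]$
$$-\psi_0''(\lambda)=\sum_i\frac{\beta_i^2(\sigma_i-1)^2}{(D_0)_{ii}\,h(\sigma_i,\lambda)^3}\ge\frac1{Kr^5}.$$
The first two derivatives of $\psi_E-\psi_0$ are bounded by $K\eta^2$, and $\lambda_j$ is at least $1/(Kr^2)$ from the endpoints. Thus $\lambda_j(E)$ exists, is unique and smooth, and lies within $Kr^5\eta^2$ of $\lambda_j$.

Let $S=(D_0-E)^{-1/2}$. The symmetric matrix $S(D_1-E)S$ is within $K\eta^2$ of $\operatorname{diag}(\sigma_i)$, so its eigenvalues $\tilde\sigma_i$ are within $K\eta^2$ of the $\sigma_i$. Because the $\sigma_i$ are separated, it has an orthogonal eigenvector matrix $Q$ whose $i$th column is within $Kr^2\eta^2$ of $e_i$. Every component of $\tilde\beta=Q^TS\beta$ is therefore at least $1/(K\sqrt r)$. Moreover,
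$$Y=-SQ\operatorname{diag}(\tilde\beta)\left(\frac1{h[\tilde\sigma_i,\lambda_j(E)]}\right)_{i,j=1}^r.$$
The perturbation of the points changes each of the $O(r^2)$ factors in (2.4) by a relative amount at most $Kr^7\eta^2$, so it changes the determinant by a factor $1+o(1)$. Lemma 2.2 now gives (4.1). The argument is the same if the $\lambda_j$ are left unperturbed. ■

**Theorem 4.2** *Fix $\kappa>1$. Let $\epsilon\to0$, and let $N\ge1$ and $n$ depend on $\epsilon$ so that $n/f(N,L)\to\infty$. A randomized algorithm that satisfies (1.3) for $N$ admissible levels on the class (1.4) needs at least*
$$(1-o(1))\,f(N,L)/a$$
*products. This remains true if $d=0$, the matrix $C$ is diagonal and known in advance, and only the values $q^*(\delta_j)$ are required, with error at most $\epsilon$. The same bound holds for the multiplier version.*

**Proof.** Take $r=\min\{N,\lfloor L/(2g')\rfloor\}$ in the construction above. By (2.2), approximate minimizers for $r$ levels yield their optimal values after $r=o(f)$ additional products. It is therefore enough to consider algorithms that return values.

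Let $p=\min\{n-r,\lceil L^3\rceil\}$ and $m=\lceil e^{a'}p\rceil$. Draw $W\sim\mathcal W(p,m)$, and set
$$B=\mu W,\qquad\mu=\frac{\gamma}{(\sqrt m-\sqrt p)^2}.$$
The singular values of a $p\times m$ standard normal matrix lie between $\sqrt m-\sqrt p-u$ and $\sqrt m+\sqrt p+u$ with probability at least $1-2e^{-u^2/2}$; see Davidson and Szarek [6, Theorem II.13]. The definition of $a'$ gives
$$\left(\frac{\sqrt m+\sqrt p}{\sqrt m-\sqrt p}\right)^2\to\kappa'.$$
Fix a closed interval in $(1,\kappa)$ whose interior contains $[\gamma,\gamma\kappa']$. The event $\mathcal G$ that all eigenvalues of $B$ lie in this interval then has probability $1-o(1)$.

Let $U$ consist of the first $r$ columns of $I_p$, and define
$$A=\begin{pmatrix}D_0&\eta U^T\\\eta U&B\end{pmatrix},\qquad C=\begin{pmatrix}D_1-D_0&0\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}\beta\\0\end{pmatrix},\qquad d=0.$$
If $r+p<n$, extend $A$ by an identity block and the other data by zeros. For large $L$, condition (1.4) holds on $\mathcal G$. Eliminating the second block of variables shows that on $\mathcal G$
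$$\psi=\psi_E,\qquad E=\eta^2U^TB^{-1}U,\qquad\|E\|\le\eta^2.$$
By Lemma 4.1 the levels $\delta_j$, which do not depend on $W$, are admissible.

We show that the algorithm cannot even estimate the sum of the optimal values,
$$\Psi(E)=\sum_{j=1}^r\big(\psi_E[\lambda_j(E)]-\lambda_j(E)\delta_j\big),$$
with error $r\epsilon$. Each summand is stationary in its multiplier. Hence the derivative of $\Psi$ in a direction $-M$, with $M$ positive semidefinite, is
$$\tfrac12\operatorname{tr}(Y^TMY)\ge\frac r2(\det M)^{1/r}|\det Y|^{2/r}, \tag{4.2}$$
by the inequality of arithmetic and geometric means.

Suppose that an algorithm uses at most $t$ products, where $t+r+3\le p$. Fix its seed so that, with probability at least $2/3-o(1)$ over $W$, the event $\mathcal G$ occurs and the answers are correct. A product with $A$ and $C$ can be simulated by one product with $W$. By orthogonalizing, and adding products if necessary, we may assume that Theorem 3.1 applies.

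Write $W_t=sW^\circ$, where $s=\operatorname{tr}W_t$. The norm and the direction of a standard normal vector are independent. Thus $s$ is independent of $W^\circ$ and of the answers, and it has a $\chi^2$ distribution with $(p-t)(m-t)\ge2$ degrees of freedom. In particular, its density is at most $1/2$.

Condition on the answers and on $W^\circ$. The output of the algorithm is now fixed. Since $W$ is an affine function of $s$, the values of $s$ for which $\mathcal G$ holds form an interval. On this interval $\mu W_t\preceq\kappa I$, because a Schur complement is bounded by the corresponding diagonal block. Consequently $s\le Kp^2$, and (3.1) gives
$$-\frac{dE}{ds}=\frac{\eta^2}sR_t^T(\mu W_t)^{-1}R_t\succeq\frac{\eta^2}{Kp^2}R_t^TR_t.$$
It follows from (4.1) and (4.2) that throughout the interval
$$\frac{d\Psi}{ds}\ge\frac{\eta^2e^{-g'r}}{Kp^2}\det(R_t^TR_t)^{1/r}.$$
The values of $s$ for which $\mathcal G$ holds and the output is correct are therefore confined to an interval of length at most
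$$Kr\epsilon\,p^2\eta^{-2}e^{g'r}\det(R_t^TR_t)^{-1/r}.$$
By Markov's inequality, $1/\det(R_t^TR_t)$ exceeds ten times the bound (3.2) with probability at most $1/10$. Since $r$ and $p$ are bounded by powers of $L$, we conclude that
$$\frac23-o(1)\le\frac1{10}+\exp\left(-L+g'r+\frac tr\ln\frac m{p-t-r-2}+O(\sqrt L)\right). \tag{4.3}$$

Now fix $\xi\in(0,1)$, and suppose that $t\le(1-\xi)(rL-g'r^2)/a'$. The assumption on $n$ gives $t+r=o(p)$, so the logarithm in (4.3) is $a'+o(1)$. The exponent is then at most
$$-(\xi-o(1))(L-g'r)+O(\sqrt L).$$
This tends to $-\infty$ because $g'r\le L/2$, which contradicts (4.3). Letting $\xi\to0$ and $\kappa'\to\kappa$ proves the bound.

In the multiplier version we prescribe $\lambda_1,\dots,\lambda_r$. By (2.1), the values $\psi(\lambda_j)$ are obtained with error $\epsilon$ after $r$ further products. The same proof applies to $\Psi(E)=\sum_j\psi_E(\lambda_j)$, using the last statement of Lemma 4.1. ■

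Some assumption on the dimension is necessary in Theorem 4.2, since $n$ products determine $A$ and $C$.

## 5 Algorithms

We now show that the constant in Theorem 4.2 cannot be increased. The algorithm maintains a subspace $V$ on which the action of $A$ and $C$ is known. It solves each problem on $V$, and enlarges $V$ by conjugate gradient steps when the residual is too large. Starting from a projection on earlier solutions is a familiar device; see Fischer [9]. The difficulty here is to retain the conjugate gradient rate although the multiplier is unknown.

Fix a small $s>0$, and let $\Lambda=[-s,1+s]$. For $\lambda\in\Lambda$ the eigenvalues of $H(\lambda)$ lie in $[1-s\kappa,\kappa+s\kappa]$. Let $\kappa'$ be the ratio of these endpoints, and let $a'=a(\kappa')$. By the classical estimate, $k$ conjugate gradient steps for (1.2) multiply the error in the norm $\|\cdot\|_\lambda$ by at most $2e^{-a'k/2}$.

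Let $x_V(\lambda)$ minimize $q+\lambda c$ on $V$, and let $\psi_V(\lambda)$ be the minimum. Given an admissible level $\delta$ with minimizer $x^*=x(\lambda^*)$, let $\lambda_V$ maximize $\psi_V(\lambda)-\lambda\delta$ on $\Lambda$. Define
$$x_V=x_V(\lambda_V),\qquad\rho_V=\|H(\lambda_V)x_V+b+\lambda_Vd\|.$$
These quantities require no new products. Since $x_V$ is the projection of $x(\lambda_V)$ on $V$ in the norm $\|\cdot\|_{\lambda_V}$, the numbers
$$\rho_V,\qquad\|x_V-x(\lambda_V)\|_{\lambda_V},\qquad\operatorname{dist}(x(\lambda_V),V)$$
are within constant factors of each other.

**Lemma 5.1** *For every subspace $V$ and every admissible level $\delta$,*
$$\|x(\lambda_V)-x^*\|+\|x_V-x^*\|\le K\rho_V,\qquad q(x_V)\le q^*(\delta)+K\rho_V^2,\qquad|c(x_V)-\delta|\le K\rho_V^2.$$

**Proof.** Let $e=\|x_V-x(\lambda_V)\|_{\lambda_V}$ and $v=\psi_V(\lambda_V)-\lambda_V\delta$. Since $\psi_V(\lambda^*)\ge\psi(\lambda^*)$, we have $v\ge q^*(\delta)$. Applying (2.1) at $\lambda_V$ to both $x_V$ and $x^*$ gives
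$$0\le v-q^*(\delta)=\tfrac12e^2-\tfrac12\|x^*-x(\lambda_V)\|_{\lambda_V}^2.$$
This proves the first inequality.

Since $\psi_V'(\lambda_V)=c(x_V)$, the choice of $\lambda_V$ implies that $(\lambda-\lambda_V)(c(x_V)-\delta)\le0$ on $\Lambda$. Hence
$$q(x_V)+\lambda(c(x_V)-\delta)\le v\le q^*(\delta)+\tfrac12e^2,\qquad\lambda\in\Lambda.$$
Setting $\lambda=0$ proves the second inequality. Setting $\lambda=\lambda^*\pm s$ and using (2.2) gives $s|c(x_V)-\delta|\le e^2/2$. ■

For a ball we can take $V$ to be the Krylov subspace of $A$ and $b$ of dimension $L/a'+O(1)$. Lemma 5.1, with $s\to0$, then gives the bound $(1+o(1))L/a$ quoted in the introduction.

In general we begin with a subspace that nearly contains every chord of the curve. Fix a small $\theta\in(0,1/2]$ and a target accuracy $\tau\in(0,1)$. The constants $K$ do not depend on $\theta$ or $\tau$, while $O_\theta(1)$ may depend on $\theta$. Let
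$$z=Cx(0)+d,\qquad\zeta=\|z\|+\tau,$$
and note that $\tau\le\zeta\le K$.

**Lemma 5.2** *With at most $(2/a')\ln(1/\zeta)+O_\theta(1)$ products we can construct a subspace $V_0$, together with the action of $A$ and $C$ on it, such that for all $\lambda,\mu\in\Lambda$,*
$$\operatorname{dist}(x(\lambda),V_0)\le K\zeta,\qquad\operatorname{dist}(x(\lambda)-x(\mu),V_0)\le K\theta\big(\|x(\lambda)-x(\mu)\|+\tau\big). \tag{5.1}$$

**Proof.** Equation (1.2) gives $H(\lambda)[x(\lambda)-x(\mu)]=(\mu-\lambda)[Cx(\mu)+d]$ and $Cx(\mu)+d=AH(\mu)^{-1}z$. Therefore
$$x(\lambda)-x(\mu)=(\mu-\lambda)H(\lambda)^{-1}AH(\mu)^{-1}z. \tag{5.2}$$
The norm of this vector is within constant factors of $|\lambda-\mu|\,\|z\|$.

Apply the conjugate gradient method to $Ax=-b$, starting at zero. Let $u_k$ be the iterates, and let $z_k=Cu_k+d$. Both $\|u_k-x(0)\|$ and $\|z_k-z\|$ are at most $e_k=2\kappa e^{-a'k/2}$. Stop at the first $k$ with
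$$e_k\le\theta(\|z_k\|+\tau).$$
This test is passed once $e_k\le\theta\zeta/2$, so $k\le(2/a')\ln(1/\zeta)+O_\theta(1)$. When it is passed, $e_k\le2\theta\zeta$.

A Neumann series shows that $H(\lambda)^{-1}$ is within $\theta$ of a polynomial in $H(\lambda)$ of degree $\ell=O_\theta(1)$, uniformly on $\Lambda$. Let $V_0$ be spanned by $u_k$ and by all vectors obtained from $z_k$ with at most $2\ell+1$ multiplications by $A$ or $C$. This takes $O_\theta(1)$ further products.

The first bound in (5.1) follows from $\|x(\lambda)-u_k\|\le K\|z\|+e_k$. For the second, replace the inverses in (5.2) by their polynomial approximations and $z$ by $z_k$. The resulting vector lies in $V_0$, and the error is at most $K\theta|\lambda-\mu|\zeta$. ■

A *refinement* of $V$ consists of $\lceil(2/a')\ln(1/\theta)\rceil$ conjugate gradient steps for (1.2) at $\lambda_V$, starting from $x_V$. The last iterate is added to $V$, at the cost of at most one more product.

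**Lemma 5.3** *Given $\xi>0$, the following holds for all sufficiently small $\theta$. If $V\supseteq V_0$, then*
$$\rho_V\le K\big(\operatorname{dist}(x^*,V)+\theta\tau\big). \tag{5.3}$$
*If also $\rho_V>\tau$, then repeated refinement reduces the residual to at most $\tau$ with no more than*
$$\frac{2(1+\xi)}{a'}\ln\frac{\rho_V}\tau+O_\theta(1)$$
*products.*

**Proof.** Lemma 5.1 and (5.1) show that
$$\operatorname{dist}(x(\lambda_V)-x^*,V_0)\le K\theta(\rho_V+\tau). \tag{5.4}$$
Thus $\rho_V\le K\operatorname{dist}(x^*,V)+K\theta(\rho_V+\tau)$, which gives (5.3) for small $\theta$.

The refined subspace $V'$ contains a vector within $K\theta\rho_V$ of $x(\lambda_V)$. Hence (5.4) yields $\operatorname{dist}(x^*,V')\le K\theta(\rho_V+\tau)$. Applying (5.3) to $V'$, we obtain $\rho_{V'}\le K\theta\rho_V$ whenever $\rho_V>\tau$.

Each refinement therefore decreases the logarithm of the residual by at least $\ln(1/\theta)-\ln K$, and costs at most $(2/a')\ln(1/\theta)+2$ products. The ratio of this cost to this decrease tends to $2/a'$ as $\theta\to0$. ■

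We can now specify the algorithm. Set
$$\omega=\sqrt\epsilon\,e^{-\sqrt L},\qquad\tau=\omega e^{-\sqrt L},$$
start with $V=V_0$, and process the levels in any order. If $\rho_V\le\omega$, return $x_V$. Otherwise call the level *active*, refine $V$ until $\rho_V\le\tau$, and then return $x_V$. The enlarged subspace is kept for the later levels.

The analysis compares a product of residuals with a volume, in the manner of DeVore, Petrova, and Wojtaszczyk [8].

**Theorem 5.4** *Fix $\kappa>1$, and let $\epsilon\to0$. On the class (1.4), a deterministic algorithm satisfies (1.3) for $N$ admissible levels with at most*
$$(1+o(1))\,f(N,L)/a$$
*products, uniformly in $N$ and $n$. The same bound holds for the multiplier version.*

**Proof.** Since $\omega^2=o(\epsilon)$, Lemma 5.1 shows that every answer satisfies (1.3) when $L$ is large.

Number the active levels $1,\dots,r$. For level $j$, let $\rho_j>\omega$ be the initial residual, $x_j$ the answer, and $V_j$ the subspace after refinement. Put $L'=\ln(1/\tau^2)=L+4\sqrt L$. By (5.1) and (5.3), $\rho_1\le K\zeta$. Thus the construction of $V_0$ and the first active level, if there is one, together cost at most
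$$(1+\xi)L'/a'+O_\theta(1). \tag{5.5}$$

By Lemma 5.1, the vector $x_j\in V_j$ is within $K\tau$ of the exact minimizer for its level. Since $\tau<e^{-\sqrt L}\rho_j$, inequality (5.3) implies for large $L$ that
$$\rho_j\le K\operatorname{dist}(x_j,V_{j-1})\le K\operatorname{dist}(x_j,\operatorname{span}\{x_2,\dots,x_{j-1}\}),\qquad j\ge2.$$
For $1\le\ell<r$, the product of the last distances over $2\le j\le\ell+1$ equals the product of the singular values of the matrix $(x_2,\dots,x_{\ell+1})$. Lemma 2.1 bounds its $(k+1)$st singular value by $K\sqrt\ell\max\{e^{-gk},\tau\}$. With $u_+=\max\{u,0\}$, we obtain
$$\sum_{j=2}^{\ell+1}2\ln\frac{\rho_j}\tau\le\sum_{k=0}^{\ell-1}(L'-2gk)_++\ell\ln(K\ell). \tag{5.6}$$

Each term on the left is at least $2\sqrt L$, while the sum on the right is $O(L^2)$. Hence (5.6) fails for $\ell=\lceil L^2\rceil$ when $L$ is large, and so $r\le\lceil L^2\rceil$.

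If $r\ge2$, take $\ell=r-1$. Both $\ell\ln(K\ell)$ and $\ell\,O_\theta(1)$ are then $o(1)$ times the left side of (5.6). Combining (5.5), (5.6), and Lemma 5.3, we find that the total cost is at most
$$\frac{1+\xi+o(1)}{a'}\left(L'+\sum_{k=0}^{N-2}(L'-2gk)_+\right).$$
The expression in parentheses is at most
$$\int_0^N(L'+4g-2gu)_+\,du=f(N,L'+4g)=(1+o(1))f(N,L).$$
Letting $\xi\to0$ and $s\to0$ proves the bound.

In the multiplier version, take $\lambda_V$ to be the prescribed multiplier and $x^*=x(\lambda_V)$. Then $\|x_V-x^*\|_{\lambda_V}\le K\rho_V$, so the answers are correct and the count is unchanged. ■

Theorems 4.2 and 5.4 together establish (1.6).

## 6 Concluding Remarks

The growth of order $L^2$ does not depend on nonconvexity. If we add the assumption $C\succeq0$ to (1.4), then (1.6) holds with $g(\sqrt\kappa)$ in place of $g(\kappa)$. To see this, take $\Sigma=[1,\kappa]$ in Section 2. Scaling $\Sigma$ does not change $Z_k$, so (2.3) holds with the new constant. The matrix $D_1-D_0$ in Section 4 becomes positive semidefinite, and the proofs are otherwise identical. The results also apply to the constraint $c(x)\le\delta$ at admissible levels, because the multiplier in (2.2) is nonnegative.

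If we assume only that $n\to\infty$ as $\epsilon\to0$, then $T_N$ lies between constant multiples of $\min\{n,f(N,L)\}$, with constants depending on $\kappa$. The upper bound follows from Theorem 5.4 and the fact that $n$ products determine the data. For the lower bound, impose the additional restriction $r\le n/10$ in the proof of Theorem 4.2, and let $t$ be a sufficiently small multiple of $\min\{n,f\}$. The logarithm in (4.3) is then bounded, and $t/r$ is at most a small multiple of $L$, so (4.3) again fails.

Our estimates have three limitations. The terms $o(1)$ are not claimed to be uniform in $\kappa$. Assumption (1.4) excludes the hard case, so Theorem 5.4 says nothing about multipliers at which $A+\lambda C$ is singular. Finally, we count only products in exact arithmetic; the lower bound does not apply to methods that factor $A+\lambda C$ or have an additional preconditioner.

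## References

[1] T. Bagby, *On interpolation by rational functions*, Duke Math. J., 36 (1969), pp. 95–104.

[2] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. Conference on Learning Theory, 2020.

[4] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, arXiv:1806.09222, 2018.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599, 2023.

[6] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

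[8] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013), pp. 455–466.

[9] P. F. Fischer, *Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp. 193–204.

[10] A. Frommer and P. Maass, *Fast CG-based methods for Tikhonov–Phillips regularization*, SIAM J. Sci. Comput., 20 (1999), pp. 1831–1850.

[11] G. H. Golub and U. von Matt, *Quadratically constrained least squares and quadratic problems*, Numer. Math., 59 (1991), pp. 561–580.

[12] A. A. Gonchar, *Zolotarev problems connected with rational functions*, Math. USSR-Sb., 7 (1969), pp. 623–635.

[13] N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[14] R. Jiang and D. Li, *A linear-time algorithm for generalized trust region subproblems*, arXiv:1807.07563, 2018.

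[15] J. Lampe, L. Reichel, and H. Voss, *Large-scale Tikhonov regularization via reduction by orthogonal projection*, Linear Algebra Appl., 436 (2012), pp. 2845–2865.

[16] Y. Maday, A. T. Patera, and G. Turinici, *A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations*, J. Sci. Comput., 17 (2002), pp. 437–446.

[17] J. J. Moré, *Generalizations of the trust region problem*, Preprint MCS-P349-0193, Argonne National Laboratory, 1993.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, John Wiley & Sons, 1982.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, 1983.

[20] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.

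[21] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. ACM Symposium on Theory of Computing, 2018.

[22] A. L. Wang and F. Kılınç-Karzan, *The generalized trust region subproblem: solution complexity and convex hull results*, arXiv:1907.08843, 2019.

[23] A. L. Wang, Y. Lu, and F. Kılınç-Karzan, *Implicit regularity and linear convergence rates for the generalized trust-region subproblem*, SIAM J. Optim., 33 (2023), pp. 1250–1278.
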